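# Visual Search with Logarithmically Many Inspection Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a target hidden uniformly at random in one of the $N=M^2$ segments of an image. A player inspects regions sequentially, observes outcomes whose noise may depend on the size of the region, and pays a penalty $L$ for a wrong declaration. Apart from the single segments, only $c\log N$ regions are allowed. They may have any shape but must be fixed before the search.**

**In this paper, the optimal total cost is determined to first order for every $c>1$, as $N\to\infty$ and $L/\log N\to\infty$. The noise is assumed to be symmetric, not to improve with size, and to satisfy moment and continuity conditions. The coefficient of $\log N$ is given by a single-letter formula. For size-independent noise with capacity $C$ and total variation distance $v$, the unrestricted search rate is attained if and only if $c\ge v/C$, whereas an ordinary channel code requires $c=1/C$. One explicit family of regions is optimal for all such noise laws. If the capacity at every positive size is below its limit at size zero, no finite $c$ attains the unrestricted rate.**

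## I. Introduction

This paper studies how the time needed to find a target with noisy inspections depends on the number of regions the player is allowed to inspect. Naghshvar and Javidi [1] introduced visual search with size-dependent noise. Their policy maximizes a divergence over all allowable regions in every step, so they suggested reducing the number of regions and asked what this does to performance. The number of regions also matters for any other policy: it is the number of beams an antenna must store, or of pools a laboratory must prepare. A region, once available, can be inspected repeatedly.

With unrestricted regions, Kaspi, Shayevitz, and Javidi [2] showed that the lower bound of [1] is attained to first order. Chiu and Javidi [3] made the number of regions an explicit design criterion. They attained the optimal rate with $O(N^2)$ intervals, and a nearly optimal rate with $O(N)$ dyadic intervals. For size-independent noise of capacity $C$, a channel code followed by a confirmation phase [2], [4] is optimal and uses about $(\log N)/C$ regions besides the single segments. We know of no smaller family that was shown to be optimal, and of no earlier characterization of the cost with fewer regions. Dagan et al. [5] studied small families of noiseless questions that serve all priors at once.

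We determine the whole first-order tradeoff, for regions of arbitrary shape and under the assumptions of Section IV. In particular, the constant $1/C$ above can be replaced by $v/C$ and by nothing smaller, where $v$ is the total variation distance between the two outcome distributions. For weak Bernoulli signals, this reduces the number of regions per bit from order $1/C$ to order $1/\sqrt C$.

The constant has a simple explanation. An inspection yields $C$ bits only if the region has posterior probability $1/2$. Afterwards, inspections of other regions move this probability as a martingale, which returns to $1/2$ with probability at most $1-v$. A region can therefore be used at full efficiency at most $1/v$ times on average. The main task is to construct a fixed family in which almost all regions are reused this often. Our regions are threshold votes of hashed digits of the location. As the player decodes the digits, the probability of each region moves in small steps, so almost no return is missed.

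The closest idea we know is due to Permuter and Weissman [6], whose decoder uses a decoded description to choose one measurement action per source symbol. We also use successive decoding of superimposed messages [7], sliding windows as in diagonal layering and spatial coupling [8], [9], and pairwise independent hashing [10]. Least concave majorants play a similar role in interactive source coding [11]. The confirmation term follows Burnashev [12] and the two-phase argument of [13].

Section II states the problem, and Section III describes the regions and the policy. Section IV contains the results, Section V evaluates them for Bernoulli noise, and Section VI lists open questions. All proofs are in the Appendix.

Notation: Logarithms are to base 2. We write $H$ for entropy, $h$ for the binary entropy function, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Asymptotic notation may depend on $c$ and on the noise.

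## II. Problem Formulation

Number the segments by $\Omega=\{0,\dots,N-1\}$, and let the location $\theta$ be uniform on $\Omega$. We use the scale-invariant model of [1, Remark 1]. For each $r\in[0,1]$, two known densities $f_r,\bar f_r$ on a space $\mathcal Z$ are given. Inspecting a region $a\subseteq\Omega$ produces an outcome with density $f_{|a|/N}$ if $\theta\in a$, and $\bar f_{|a|/N}$ otherwise. Outcomes are conditionally independent over time.

A family $\mathcal A$ of allowable regions is fixed in advance. A policy selects regions from $\mathcal A$ adaptively, stops at a time $\tau$, and declares $\hat\theta$. Its total cost is
$$\mathbb E[\tau]+L\,\mathrm{Pe},\qquad \mathrm{Pe}:=P(\hat\theta\ne\theta).$$
Let $V(N,L,n)$ be the infimum of this cost over all policies and all families that consist of the single segments and at most $n$ further regions. We take $L/\log N\to\infty$, so that guessing immediately is not competitive.

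**Remark 1.** The single segments serve to confirm a candidate. Theorems 1(a) and 2(b) show that the coefficient of $\log N$ is unchanged if every region is counted and one only requires $\mathrm{Pe}\to0$. For size-independent noise, that version is also a storage problem: $\log N$ bits are written into $n$ binary cells and recovered by adaptively chosen noisy reads.

## III. Proposed Policy

### A. The Value of a Region

Suppose a region of relative size $r$ has posterior probability $m$. The expected value of a function $\varphi$ of this probability after one inspection is
$$(Q_r\varphi)(m):=\int_{\mathcal Z}\big(mf_r+(1-m)\bar f_r\big)\,\varphi\Big(\frac{mf_r}{mf_r+(1-m)\bar f_r}\Big).$$
The inspection provides $I_r(m):=h(m)-(Q_rh)(m)$ bits of information.

**Definition 1.** For $\lambda>0$, a concave function $g:[0,1]\to[0,\infty)$ is *admissible* for $(\lambda,r)$ if
$$g\ge I_r-\lambda+Q_rg. \tag{1}$$
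Let $g_{\lambda,r}$ be the pointwise infimum of the admissible functions, and define
$$G(\lambda):=\sup_{0<r<1}g_{\lambda,r}(r),\qquad T(c):=\sup_{\lambda>0}\frac{1-c\,G(\lambda)}{\lambda}. \tag{2}$$

Informally, $G(\lambda)$ is the largest net information that one region can supply during the whole search when each inspection is charged $\lambda$ bits. We denote the slack in (1) by
$$\Delta_{\lambda,r}:=g_{\lambda,r}-(I_r-\lambda+Q_rg_{\lambda,r}).$$

### B. Inspecting One Region

Let $\xi_1,\dots,\xi_K$ be independent uniform $\pm1$ variables, called votes. For $0<r<1$, let $\kappa(K,r)$ be the least integer $\kappa$ with $P(\sum_k\xi_k\ge\kappa)\le r$. Put
$$X:=\mathbf 1\Big\{\sum_k\xi_k\ge\kappa(K,r)\Big\},\qquad r_K:=P(X=1).$$
Then $r_K\to r$ as $K\to\infty$. An observation has density $f_{r_K}$ if $X=1$, and $\bar f_{r_K}$ otherwise. Let $m$ be the current probability that $X=1$, given the revealed votes and the observations.

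**Definition 2.** A *type* is a triple $(r,\lambda,\eta)$ with $0<\eta\le\lambda/4$. Its rule has $K$ stages. In stage $k$, take observations as long as $\Delta_{\lambda,r}(m)\le\eta$, and then reveal $\xi_k$. There is also an *idle* type, which has $r=1/2$ and takes no observations.

### C. Voting Regions

Fix $c>1$. For large $N$, set
$$K=2\lceil\log\log N\rceil+1,\quad B=K^5,\quad b=\Big\lfloor\frac{\log N}{B+2cK^2+1}\Big\rfloor,\quad w=\big\lfloor(1-1/K)cb\big\rfloor .$$
Note that $b\le w$. Write $\theta$ in binary with $\lceil\log N\rceil$ bits.

- The lowest $Bb$ bits form *digits* $d_1,\dots,d_B\in\{0,1\}^b$. We regard them as elements of the field $\mathbb F_{2^w}$ by padding with zeros.
- The next $2K^2w$ bits form *keys* $\mu_{j,k},\nu_{j,k}\in\mathbb F_{2^w}$, where $j$ is taken modulo $K$ and $1\le k\le K$.
- The digits $d_\ell$ with $K\le\ell\le B-K+1$ are called *interior*. All other bits of $\theta$, including the keys, are *boundary bits*. There are $O(K^{-3}\log N)$ of them.

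Let $\xi_{j,i,k}(d)=\pm1$ according to the $i$th bit of $\mu_{j,k}d+\nu_{j,k}$.

**Definition 3.** Assign a type, with size parameter $r^{(i)}$, to each $i=1,\dots,w$. For each window $j=0,\dots,B-K$ and each $i$, form the *voting region*
$$a_{j,i}:=\Big\{\theta:\ \sum_{k=1}^K\xi_{j,i,k}(d_{j+k})\ge\kappa(K,r^{(i)})\Big\}.$$
For each boundary bit, add the region on which that bit is 1.

The *signature* of a location is the list of regions containing it. Let $\mathcal E$ be the set of locations whose signature is not unique. Repair the family as follows: on $\mathcal E$, redefine the first $\lceil\log N\rceil$ voting regions so that they spell the binary expansion of the location, and add $\mathcal E$ as a region.

For large $N$ there are enough voting regions for the repair, because $c>1$. After the repair, all signatures are distinct. The number of regions is at most
$$(1-1/K)c\log N+O(K^{-3}\log N)\le c\log N .$$

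To *read* a region means to inspect it $O(K)$ times and decide whether it contains $\theta$, with error at most $(\log N)^{-2}$. The assumptions below make this possible.

**Definition 4.** Policy $\pi_{\mathrm{vote}}$ has three phases.

1. *Search.* Read the boundary bits. Then treat $\ell=1,\dots,B$ in order. For every window $j$ with $k:=\ell-j\in\{1,\dots,K\}$ and every $i$, take the observations of stage $k$ of Definition 2 on $a_{j,i}$. The rule uses only that region's outcomes and its first $k-1$ votes, computed from the earlier digit estimates. Let $p_{j,i,k}$ be the resulting conditional law of its $k$th vote in the model of Section III-B. If $d_\ell$ is interior, estimate it by maximizing
$$S_\ell(d):=\sum_{k=1}^K\sum_{i=1}^w\log\max\Big\{2p_{\ell-k,i,k}\big(\xi_{\ell-k,i,k}(d)\big),\,2^{-K}\Big\}. \tag{3}$$
The estimated bits give a candidate. If they do not describe a location, or if the number of inspections of voting regions reaches $\Gamma:=K^2\log N$, end the phase with an arbitrary candidate.
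2. *Confirmation.* Inspect the candidate segment until the accumulated log-likelihood ratio leaves $(-\log L,\log L)$. Declare the candidate if the exit is upward. Otherwise go to Phase 3.
3. *Recovery.* Read every region of Definition 3. Take the location with the resulting signature as the candidate, or any location if there is none, and return to Phase 2.

## IV. Main Results

We make the following assumptions.

**Assumption 1.** *For every $r$, a measure-preserving involution of $\mathcal Z$ exchanges $f_r$ and $\bar f_r$.*

**Assumption 2.** *For every $\alpha\in[0,1]$, $D(f_r\|\alpha f_r+(1-\alpha)\bar f_r)$ is nonincreasing in $r$.*

**Assumption 3.** *For some $\gamma>1$, $A_0:=\sup_r\int f_r|\log(f_r/\bar f_r)|^\gamma<\infty$.*

These are the symmetry, monotonicity, and moment conditions of [1]. We add that every inspection is informative and that the noise varies regularly with size.

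**Assumption 4.** *For every $r\in[0,1]$, $f_r\ne\bar f_r$. The maps $r\mapsto f_r$ and $r\mapsto\bar f_r$ are Hölder continuous in $L^1$.*

The Bernoulli and Gaussian examples of [1] satisfy all four assumptions when the crossover probability or the variance is a Hölder function of $r$. Put
$$C(r):=D\big(f_r\big\|\tfrac12f_r+\tfrac12\bar f_r\big),\qquad v(r):=\tfrac12\int|f_r-\bar f_r|,$$
and let $C_{\max}:=C(0)$ and $D_{\max}:=D(f_0\|\bar f_0)$. Lemma 1 shows that $1/C_{\max}\le T(c)<\infty$ for $c>1$.

### A. Lower and Upper Bounds

**Theorem 1** (Lower Bound)**.** *Suppose Assumptions 1–4 hold.*

*(a) For every family $\mathcal A$, every policy, and every $\lambda>0$,*
$$\lambda\,\mathbb E[\tau]\ge(1-\mathrm{Pe})\log N-1-\sum_{a\in\mathcal A}g_{\lambda,|a|/N}\big(|a|/N\big).$$

*(b) Let $N\to\infty$ and $L/\log N\to\infty$. If $c>1$, then*
$$V(N,L,c\log N)\ge\Big(T(c)\log N+\frac{\log L}{D_{\max}}\Big)(1-o(1)).$$
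*If $c<1$, then $V(N,L,c\log N)/\log N\to\infty$.*

**Theorem 2** (Upper Bound)**.** *Suppose Assumptions 1–4 hold and $c>1$. The types in Definition 3 can be chosen so that the following hold as $N\to\infty$.*

*(a) If $L/\log N\to\infty$, the total cost of $\pi_{\mathrm{vote}}$ is at most*
$$\Big(T(c)\log N+\frac{\log L}{D_{\max}}\Big)(1+o(1)).$$

*(b) Phase 1 alone uses at most $c\log N$ regions in all, and has $\mathrm{Pe}\to0$ and $\mathbb E[\tau]\le(T(c)+o(1))\log N$.*

*(c) If the noise does not depend on size, every $r^{(i)}$ can be taken to be $1/2$. The family then depends only on $N$ and $c$.*

The two bounds match. By part (c), a single family built from majority votes is first-order optimal for every size-independent noise law satisfying the assumptions. Only the policy needs to know the noise.

### B. Number of Regions Required for the Unrestricted Rate

Without a restriction on the regions, the coefficient of $\log N$ is $1/C_{\max}$. We now determine when $T(c)$ reaches this value.

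**Corollary 1.** *Suppose Assumptions 1–4 hold and the noise does not depend on size, so that $C(r)=C$ and $v(r)=v$. Then*
$$T(c)=\frac1C\quad\text{if and only if}\quad c\ge\frac vC .$$

**Corollary 2.** *Suppose Assumptions 1–4 hold and $C(r)<C_{\max}$ for all $r>0$. Then $T(c)>1/C_{\max}$ for every $c$, and $T(c)\to1/C_{\max}$ as $c\to\infty$. If moreover $C(r)=C_{\max}-\omega r+o(r)$ as $r\to0$, with $\omega>0$, then*
$$T(c)=\frac1{C_{\max}}+\frac{\omega\,v(0)}{2C_{\max}^3}\cdot\frac{1+o(1)}{c}\qquad(c\to\infty).$$

In the second case, small regions have better noise, but each of them is rarely useful. The supremum over $r$ in (2) balances these two effects.

## V. Numerical Example

Consider size-independent Bernoulli noise with crossover probability $0<p<1/2$. Here $v=1-2p$, $C=1-h(p)$, and $I(m)=h(p+(1-2p)m)-h(p)$. Table I compares the threshold of Corollary 1 with a channel code that inspects each region once.

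TABLE I. Regions per Bit of $\log N$ at the Unrestricted Rate

| $p$ | Channel code, $1/C$ | Minimum, $v/C$ |
|---|---|---|
| 0.10 | 1.88 | 1.51 |
| 0.25 | 5.30 | 2.65 |
| 0.40 | 34.4 | 6.88 |
| 0.45 | 138.4 | 13.8 |

Part of the curve below the threshold is also explicit. For $\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\le x<\frac12$, Appendix C shows that
$$\frac1c=C+\frac{p\,I(x)}{x-p}\quad\Longrightarrow\quad T(c)=\frac{c\,x}{x-p}. \tag{4}$$
For $p=0.4$ and $x=0.45$, this gives $c\approx3.86$ and $T(c)\approx34.7$. About one ninth of the regions of the channel code thus suffice to come within 1% of the unrestricted coefficient $1/C$.

## VI. Discussion and Future Work

Under Assumptions 1–4, we obtained the first-order tradeoff between the number of inspection regions and the total cost. The construction is asymptotic, and its parameters were chosen for ease of proof. Finding good families for moderate $N$, and the second-order term of the cost, remain open. Our regions are not contiguous, and we have not shown that the greedy policy of [1] is optimal on them. It would also be interesting to find the tradeoff when the number of rounds of adaptivity is bounded.

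## Appendix

### A. Preliminary Lemmas

By Assumption 1,
$$I_r(m)=C(r)-D\big(mf_r+(1-m)\bar f_r\,\big\|\,\tfrac12f_r+\tfrac12\bar f_r\big).$$
Hence $I_r$ is concave, and Pinsker's inequality gives
$$I_r(m)\le C(r)-2v(r)^2(m-\tfrac12)^2. \tag{5}$$
Using $\bar f_r$ as the reference output distribution gives $I_r(m)\le mD(f_r\|\bar f_r)\le mD_{\max}$. By Assumption 4, $v$ is continuous and $\min_r v(r)>0$.

**Lemma 1.**

*(a) If $\varphi$ is continuous, then $(Q_r\varphi)(m)$ is jointly continuous in $(r,m)$. If $\varphi$ is concave, then $Q_r\varphi$ is concave and $Q_r\varphi\le\varphi$.*

*(b) The function $g_{\lambda,r}$ is admissible, continuous, symmetric about $1/2$, and at most $h$.*

*(c) It is affine on every interval on which $\Delta_{\lambda,r}>0$.*

*(d) There is $s_\lambda<\infty$ such that $g_{\lambda,r}(m)\le s_\lambda m$ for all $r$ and $m$.*

*(e) The function $G$ is nonincreasing, vanishes for $\lambda\ge C_{\max}$, and tends to 1 as $\lambda\downarrow0$. Hence $1/C_{\max}\le T(c)<\infty$ for $c>1$, and $T(c)=\infty$ for $c<1$.*

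*Proof:* (a) We have $(Q_r\varphi)(m)=\int\hat\varphi(mf_r,(1-m)\bar f_r)$, where $\hat\varphi(x,y)=(x+y)\varphi(x/(x+y))$. If $\varphi$ is Lipschitz, so is $\hat\varphi$, and continuity follows from Assumption 4. Uniform approximation covers all continuous $\varphi$. If $\varphi$ is concave, so is $\hat\varphi$. The last inequality is Jensen's.

(b) The function $h$ is admissible. An infimum of concave functions is concave and $Q_r$ is monotone, so $g_{\lambda,r}$ is admissible. Concavity and $0\le g_{\lambda,r}\le h$ give continuity. By Assumption 1, reflection about $1/2$ preserves admissibility.

(c) Write $g=g_{\lambda,r}$. Near an interior point where $\Delta_{\lambda,r}>0$, replace $g$ by its chord over a short interval. The resulting function $\tilde g\le g$ is concave and nonnegative. If the interval is short enough, then
$$\tilde g\ge I_r-\lambda+Q_rg\ge I_r-\lambda+Q_r\tilde g.$$
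Minimality forces $\tilde g=g$.

(d) Let $m_0=\min\{\lambda/D_{\max},1/2\}$ and $s_\lambda=h(m_0)/m_0$. The function $\min\{h(m),s_\lambda m\}$ is admissible. Indeed, for $m\le m_0$ we have $I_r(m)\le\lambda$, and for $m\ge m_0$ the function equals $h(m)$.

(e) Increasing $\lambda$ preserves admissibility, and the zero function is admissible when $\lambda\ge C_{\max}$. Condition (1) reads $g-h\ge-\lambda+Q_r(g-h)$. Iterating it $j$ times gives
$$g_{\lambda,1/2}(\tfrac12)\ge1-j\lambda-(Q_{1/2}^jh)(\tfrac12).$$
The last term is the entropy of a uniform bit given $j$ observations, which tends to 0 as $j\to\infty$. ∎

For the rule of Definition 2, let $t_K$ be the expected number of observations. Let $\mathcal G_k$ be everything seen just before $\xi_k$ is revealed, and put
$$R_K:=\sum_{k=1}^K\big(1-H(\xi_k\mid\mathcal G_k)\big).$$
The idle type has $t_K=R_K=0$.

**Lemma 2.** *Fix a type $(r,\lambda,\eta)$. For large $K$, we have $t_K\le2/\lambda$ and $R_K\le1$. Moreover,*
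$$\liminf_{K\to\infty}\,(R_K-\lambda t_K)\ge g_{\lambda,r}(r)-4\eta/\lambda .$$

*Proof:* Write $g=g_{\lambda,r}$, $I=I_{r_K}$, and $Q=Q_{r_K}$. By Lemma 1(a), for large $K$ the function $I+Qg$ is uniformly within $\eta$ of $I_r+Q_rg$. Whenever an observation is taken, therefore,
$$I(m)-\lambda+2\eta\ \ge\ g(m)-(Qg)(m)\ \ge\ 0. \tag{6}$$
In particular, $I(m)\ge\lambda/2$.

Let $J$ be the expected sum of $I(m)$ over all observations. An observation lowers $h(m)$ by $I(m)$ on average, and revealing a vote does not raise it on average. Hence $J\le1$ and $t_K\le2/\lambda$.

The posterior entropy of $(\xi_1,\dots,\xi_K)$ starts at $K$ and ends at 0. An observation depends on the votes only through $X$, so it lowers this entropy by $I(m)$ on average. Revealing $\xi_k$ lowers it by $H(\xi_k\mid\mathcal G_k)$ on average. It follows that $R_K=J$.

Next we show that the votes move $m$ in small steps until $X$ is nearly known. Let $y_k=P(X=1\mid\xi_1,\dots,\xi_k)$ and $k^*=\lceil K-\sqrt K\rceil$. Let $\sigma$ be the first $k$ at which $\min\{y_k,1-y_k\}\le K^{-1/8}$ or $k=k^*$. The largest atom of a sum of $j$ votes is $O(j^{-1/2})$. For $k<\sigma$, we thus have $|y_{k+1}-y_k|=O(K^{-1/4})$, and the log-odds of $y_k$ changes by $O(K^{-1/8})$.

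By Bayes' rule, the log-odds of $m$ equals that of $y_k$ plus the log-likelihood ratio of the observations so far. Each of the first $\sigma$ votes therefore changes $m$ by $O(K^{-1/8})$.

A vote is revealed only when $\Delta_{\lambda,r}(m)>\eta$. For large $K$, uniform continuity shows that $\Delta_{\lambda,r}>0$ on the interval between the two possible next values of $m$. By Lemma 1(c), each of the first $\sigma$ votes leaves the conditional mean of $g(m)$ unchanged. Together with (6), this shows that
$$g(m)+\sum_{\text{past observations}}\big(I(m)-\lambda+2\eta\big)$$
is a submartingale until $\xi_\sigma$ is revealed. Each summand is evaluated just before its observation. Later summands are nonnegative by (6). Optional stopping gives
$$J-(\lambda-2\eta)t_K\ge g(r_K)-\mathbb E[g(m_\sigma)], \tag{7}$$
where $m_\sigma$ is the value of $m$ just after $\xi_\sigma$ is revealed.

Since $\sigma$ is a stopping time of the votes alone, Jensen's inequality yields
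$$\mathbb E[g(m_\sigma)]\le\mathbb E[h(m_\sigma)]\le\mathbb E[h(y_\sigma)]\le h(K^{-1/8})+\mathbb E[h(y_{k^*})].$$
The first $k^*$ votes sum to within $K^{3/8}$ of the threshold with probability $O(K^{-1/8})$. By Chebyshev's inequality, the sum of the remaining votes exceeds $K^{3/8}$ in absolute value with probability at most $K^{-1/4}$. Hence $\mathbb E[h(y_{k^*})]\to0$, and (7) proves the lemma. ∎

**Lemma 3.** *Let $c>1$ and $T'>T(c)$. There is $\epsilon>0$ such that, for all large $N$, types can be assigned to $i=1,\dots,w$ with*
$$\sum_it_K^{(i)}\le T'b,\qquad\sum_iR_K^{(i)}\ge(1+3\epsilon)b. \tag{8}$$
*For size-independent noise, all these types can have $r=1/2$.*

*Proof:* Put $t^*=T'/c$. By (2),
$$\lambda t^*+G(\lambda)\ge\frac{1+\lambda(T'-T(c))}{c}.$$
Also, $G(\lambda)\to1>1/c$ as $\lambda\downarrow0$. So there is $\epsilon>0$ with $\lambda t^*+G(\lambda)\ge(1+6\epsilon)/c$ for all $\lambda>0$.

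Take the finite grid $\lambda_j=j\epsilon/T'$, $j\ge1$, ending at the first point above $C_{\max}$. By Lemma 2, each grid point has a type with $R_K-\lambda_jt_K\ge G(\lambda_j)-\epsilon/c$ for large $K$. For size-independent noise we may take $r=1/2$, since $g_{\lambda,r}$ does not depend on $r$ and is maximized at $1/2$.

Given $\lambda\ge0$, use the type of the smallest grid point $\lambda_j\ge\lambda$, or the idle type if there is none. In either case,
$$R_K-\lambda(t_K-t^*)\ge(1+4\epsilon)/c.$$
By linear programming duality, some mixture of these finitely many types has mean $t_K$ at most $t^*$ and mean $R_K$ at least $(1+4\epsilon)/c$. Multiply its weights by $w$, round down, and make the remaining indices idle. Rounding loses $O(1)$ from $\sum_iR_K^{(i)}$. Since $w\le cb$ and $w/(cb)\to1$, (8) follows. ∎

### B. Performance Bounds

*Proof of Theorem 1:* We may assume $\mathbb E[\tau]<\infty$. Let $\boldsymbol\rho(t)$ be the posterior, let $m_a(t)=\sum_{i\in a}\rho_i(t)$, and write $g_a=g_{\lambda,|a|/N}$. Define
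$$\Phi(t):=H(\boldsymbol\rho(t))-\sum_{a\in\mathcal A}g_a(m_a(t))+\lambda t .$$
Suppose region $a$ is inspected. The entropy falls on average by $I_{|a|/N}(m_a)$. By (1), $g_a(m_a)$ falls on average by at least $I_{|a|/N}(m_a)-\lambda$. For every other region $a'$, the process $m_{a'}$ is a martingale and $g_{a'}$ is concave, so $g_{a'}(m_{a'})$ does not rise on average. Thus $\Phi$ is a submartingale. For every stopping time $\sigma\le\tau$,
$$\lambda\,\mathbb E[\sigma]\ge\log N-\mathbb E[H(\boldsymbol\rho(\sigma))]-\sum_{a\in\mathcal A}g_a(|a|/N). \tag{9}$$
Taking $\sigma=\tau$ and applying Fano's inequality proves (a).

For (b), fix $\lambda$ with $T_\lambda:=(1-cG(\lambda))/\lambda>0$, and set
$$W=T_\lambda\log N+\frac{\log L}{D_{\max}}.$$
It suffices to consider policies of cost at most $W$. They satisfy $\mathbb E[\tau]\le W$ and $\mathrm{Pe}\le W/L=o(1)$.

Let $\sigma$ be the earlier of $\tau$ and the first time at which $\max_i\rho_i(t)\ge1-1/\log N$. The most likely location at time $\sigma$ is wrong with probability at most $\mathrm{Pe}+1/\log N$. By Fano's inequality, $\mathbb E[H(\boldsymbol\rho(\sigma))]=o(\log N)$. By Lemma 1(d), the $N$ single segments together contribute at most $s_\lambda$ to the sum in (9). The other regions contribute at most $cG(\lambda)\log N$. Hence
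$$\mathbb E[\sigma]\ge T_\lambda\log N-o(\log N). \tag{10}$$

Now let $U(t)=\log\frac{\rho_\theta(t)}{1-\rho_\theta(t)}$. Given $\theta$ and the past, its mean increment is the divergence between the true outcome density and a mixture of $f_r$ and $\bar f_r$. This is at most $D_{\max}$ by convexity and Assumptions 1 and 2. The absolute increment is at most $|\log(f_r/\bar f_r)|$, so its conditional $\gamma$th moment is at most $A_0$. Optional stopping gives
$$D_{\max}\,\mathbb E[\tau-\sigma]\ge\mathbb E[U(\tau)]-\mathbb E[U(\sigma)]. \tag{11}$$

Before time $\sigma$ we have $U(t)\le\log\log N$. The $\gamma$th power of the largest absolute increment up to time $\tau$ is at most the sum of all such powers. Therefore
$$\mathbb E[U(\sigma)]\le\log\log N+(A_0W)^{1/\gamma}=o(W).$$

With $u=1-\max_i\rho_i(\tau)$, the conditional mean of $U(\tau)$ given the history is at least $-H(\boldsymbol\rho(\tau))+(1-u)\log(1/u)$. The function $(1-u)\log(1/u)$ is convex and decreasing, and $\mathbb E[u]\le\mathrm{Pe}$. Consequently,
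$$\mathbb E[U(\tau)]\ge-1-\mathrm{Pe}\log N+(1-\mathrm{Pe})\log\frac1{\mathrm{Pe}}\ge\log L-o(W).$$
Combining these estimates with (10) and (11) gives $\mathbb E[\tau]\ge(1-o(1))W$. Taking the supremum over $\lambda$ and using Lemma 1(e) proves both statements in (b). ∎

*Proof of Theorem 2:* Fix $T'>T(c)$ and choose types by Lemma 3. Reading a region takes $O(K)$ inspections by the Bhattacharyya bound, since $\int\sqrt{f_r\bar f_r}\le\sqrt{1-v(r)^2}$ is bounded away from 1.

*Step 1: An ideal experiment.* First analyze Phase 1 with the following changes:

- The digits and keys are exactly uniform and independent, and the boundary bits are known.
- The regions are not repaired, and each is observed through the noise of its nominal size $r_K$.
- There is no cap $\Gamma$.
- After each digit is estimated, its true value is supplied for later use.

Condition on the digits and fix an interior $\ell$. The windows $\ell-K,\dots,\ell-1$ use disjoint sets of keys, and each value $\mu d+\nu$ is uniform in $\mathbb F_{2^w}$. All true votes in these windows are therefore independent and uniform. The corresponding $Kw$ regions run independent copies of the rules of their types.

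The terms of $S_\ell(d_\ell)$ in (3) are thus independent and lie in $[-K,1]$. The term indexed by $(k,i)$ has mean at least $1-H(\xi_k\mid\mathcal G_k)$, computed for type $i$. By (8), the total mean is at least $(1+3\epsilon)b$. Hoeffding's inequality gives
$$P\big(S_\ell(d_\ell)\le(1+2\epsilon)b\big)\le\exp\Big(-\frac{2\epsilon^2b^2}{Kw(K+1)^2}\Big).$$

For $d\ne d_\ell$, the pair $(\mu d_\ell+\nu,\ \mu d+\nu)$ is uniform on $\mathbb F_{2^w}^2$. Hence the $Kw$ votes used in $S_\ell(d)$ are independent and uniform. They are also independent of all true votes and observations in these windows. For large $N$,
$$\mathbb E\big[2^{S_\ell(d)}\big]\le(1+2^{-K})^{Kw}\le2^{\epsilon b}.$$
By Markov's inequality and a union bound over fewer than $2^b$ values, some $d\neq d_\ell$ scores above $(1+2\epsilon)b$ with probability at most $2^{-\epsilon b}$.

Sum over $\ell$ and note that $b/K^3=\Theta(K^{-8}\log N)$. For large $N$, the probability of any digit error is at most
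$$\delta:=2^{-\sqrt{\log N}}.$$
By (8), the expected number of inspections is at most $BT'b\le T'\log N$.

*Step 2: The repair is small.* The digits and keys occupy at most the lowest $\log N-b$ bits of $\theta$. Their actual law is therefore within $2^{-b}\le\delta$ of uniform in total variation.

Run the ideal experiment with the actual $\theta$, and use the estimated digits instead of the true ones. The latter change has no effect before the first error. This procedure therefore outputs $\theta$ with probability at least $1-2\delta$.

The law of its output depends on $\theta$ only through the unrepaired signature. Within a class of locations that share a signature, the success probabilities sum to at most 1. Every class in $\mathcal E$ has at least two members, so the failure probability is at least $|\mathcal E|/(2N)$. Thus $|\mathcal E|/N\le4\delta$. Every repaired voting region then has relative size within $5\delta$ of its nominal size.

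*Step 3: The actual search phase.* Let $\beta>0$ be the Hölder exponent in Assumption 4. When $\theta\notin\mathcal E$, each actual observation can be coupled to the ideal one except with probability $O(\delta^\beta)$. Some boundary bit is misread with probability $O(1/\log N)$. Outside an event of probability
$$O\big(1/\log N+\delta+\Gamma\delta^\beta\big)=O(1/\log N),$$
the actual phase therefore follows an error-free ideal run until that run ends or reaches the cap. By Markov's inequality, the ideal run reaches the cap with probability at most $T'/K^2$.

The candidate is thus wrong with probability at most $(T'+1)/K^2$ for large $N$. The expected duration, including the boundary bits, is at most
$$T'\log N+O(\Gamma/\log N)+O(K^{-2}\log N)=(T'+o(1))\log N .$$
Letting $T'$ decrease to $T(c)$ sufficiently slowly with $N$ proves (b), with error probability $O(K^{-2})$.

*Step 4: Confirmation and recovery.* By a change of measure, each confirmation test accepts a wrong candidate with probability at most $1/L$, and rejects the right one with probability at most $1/L$. By Assumption 1, its length $\tau_0$ has the same law in both cases. It has finite mean, being the exit time of a nondegenerate random walk from an interval. Wald's identity and the bound on the largest increment used above give
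$$D(f_{1/N}\|\bar f_{1/N})\,\mathbb E[\tau_0]\le\log L+(A_0\mathbb E[\tau_0])^{1/\gamma}.$$
Lower semicontinuity of divergence and Assumption 2 imply $D(f_{1/N}\|\bar f_{1/N})\to D_{\max}$. Hence $\mathbb E[\tau_0]\le(1+o(1))\log L/D_{\max}$.

All repaired signatures are distinct. For every $\theta$ and every past, a recovery phase therefore finds $\theta$ with probability at least $1-c/\log N$. The first test rejects with probability $O(K^{-2})+1/L=O(K^{-2})$. For large $N$, each recovery phase is followed by acceptance with probability at least $1/2$.

The expected number of recovery phases is thus $O(K^{-2})$. Each takes $O(K\log N)$ inspections, so together they contribute $o(\log N)$. The expected number of confirmation tests is $1+o(1)$. They contribute at most $(1+o(1))\log L/D_{\max}$ to $\mathbb E[\tau]$, and they give $L\,\mathrm{Pe}\le1+o(1)$. This proves (a).

Part (c) follows from the last statement of Lemma 3, because Definition 3 uses the types only through the values $r^{(i)}$. ∎

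### C. Corollaries and Example

Let $\psi(m):=2\min\{m,1-m\}$.

**Lemma 4.** *For all $\lambda$ and $r$,*
$$g_{\lambda,r}\ge\frac{C(r)-\lambda}{v(r)}\,\psi .$$
*For each $\epsilon>0$ there is $\epsilon'>0$ such that, for all $r$ and all $\lambda\ge C(r)-\epsilon'$,*
$$g_{\lambda,r}\le(1+\epsilon)\frac{(C(r)-\lambda)^+}{v(r)}\,\psi .$$

*Proof:* We have $(Q_r\psi)(\frac12)=\int\min\{f_r,\bar f_r\}=1-v(r)$. For $g=g_{\lambda,r}$, concavity gives $g\ge g(\frac12)\psi$. By (1),
$$g(\tfrac12)\ge C(r)-\lambda+(1-v(r))\,g(\tfrac12),$$
which proves the lower bound.

The function $\psi-Q_r\psi$ is nonnegative, jointly continuous in $(r,m)$, and equal to $v(r)$ at $m=\frac12$. It is therefore at least $v(r)/(1+\epsilon)$ on a neighborhood of $\frac12$ that does not depend on $r$. If $\epsilon'$ is small, (5) gives $I_r\le\lambda$ outside this neighborhood. The claimed upper bound is then admissible. ∎

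*Proof of Corollary 1:* By Lemma 4, $G(\lambda)\ge(C-\lambda)^+/v$. If $c\ge v/C$, this gives $(1-cG(\lambda))/\lambda\le1/C$ for all $\lambda$, so $T(c)=1/C$.

If $c<v/C$, choose $\epsilon$ with $(1+\epsilon)c<v/C$. For $\lambda$ slightly below $C$, Lemma 4 gives $cG(\lambda)<(C-\lambda)/C$. Hence $T(c)>1/C$. ∎

*Proof of Corollary 2:* Substituting $\lambda=C_{\max}-x$ in (2) gives
$$T(c)-\frac1{C_{\max}}=\sup_{0\le x<C_{\max}}\frac{x/C_{\max}-c\,G(C_{\max}-x)}{C_{\max}-x}. \tag{12}$$
Only sizes with $C(r)>C_{\max}-x$ contribute to $G$, and these sizes tend to 0 with $x$. Lemma 4 therefore yields, as $x\downarrow0$,
$$G(C_{\max}-x)=\frac{2+o(1)}{v(0)}\,\sup_r\ r\,\big(C(r)-C_{\max}+x\big)^+ .$$
This is $o(x)$, so (12) is positive for every $c$.

Also, $G(C_{\max}-x)$ is nondecreasing in $x$, and it is positive for $x>0$ by Lemma 4 and the continuity of $C(r)$. As $c\to\infty$, the numerator in (12) can thus be positive only for $x\to0$, and (12) tends to 0.

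If $C(r)=C_{\max}-\omega r+o(r)$, then $G(C_{\max}-x)=(1+o(1))x^2/(2\omega v(0))$. The maximum over $x$ of $x/C_{\max}-cx^2/(2\omega v(0))$ is $\omega v(0)/(2cC_{\max}^2)$. Dividing by $C_{\max}$ gives the stated expansion. ∎

*Proof of (4):* The condition on $x$ implies $x>p$. It also ensures that, from any $m\in[x,1-x]$, one observation moves the posterior out of $(x,1-x)$, to the side indicated by the outcome. The expected smaller posterior probability is then $p$.

Let $g=g_{\lambda,1/2}$. Outside $(x,1-x)$, concavity and symmetry give $g(m)\ge\frac{g(x)}x\min\{m,1-m\}$. Applying (1) at $x$ gives $g(x)/x\ge(I(x)-\lambda)/(x-p)$. Applying it at $\frac12$ then gives
$$G(\lambda)\ge C-\lambda+p\,\frac{I(x)-\lambda}{x-p}=\frac1c-\frac{\lambda x}{x-p}. \tag{13}$$
Hence $T(c)\le cx/(x-p)$.

For equality, take $s=I'(x)$ and $\lambda=I(x)-s(x-p)$. Concavity of $I$ gives $\lambda\ge I(p)>0$. Define $\tilde g(m)=I(m)-\lambda+sp$ on $[x,1-x]$, and $\tilde g(m)=s\min\{m,1-m\}$ elsewhere. This function is concave and nonnegative. The concave function $I-\lambda+Q_{1/2}\tilde g$ equals $\tilde g$ on $[x,1-x]$. Elsewhere it lies below the tangent lines at $x$ and $1-x$, which form the rest of $\tilde g$. So $\tilde g$ is admissible, and (13) is an equality for this $\lambda$. ∎
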